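# Prorating the multiplicity correction for hypotheses that a filter makes redundant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discoveries among structured hypotheses are often filtered before they are reported. Ancestors of rejected nodes are dropped from a tree, and neighbors of lead variants from an association study. Focused BH controls the false discovery rate (FDR) after such a filter, but it corrects for all $m$ hypotheses, including those that stronger results have made unreportable. We ask whether this is necessary, and find that hypothesis $j$ need only be counted up to the p-value threshold $\tau_j$ at which it becomes redundant. The resulting procedure, Prorated BH, replaces the estimate $mt$ by $\sum_j\min(t,\tau_j)$ and never makes fewer discoveries than Focused BH. We prove that it controls the FDR in finite samples when the null p-values are independent and uniform, for a class of filters that includes outer nodes on logically structured trees and greedy clumping. The proof constructs a volume-expanding injection of the null p-values. We also show that the correction cannot be lowered much further, and that the resampling estimate previously proposed for this purpose can fail.

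## 1. Testing hypotheses that make one another redundant

In many large testing problems, one discovery removes the interest of several others. Once a genetic variant is linked to a specific diagnosis, little is learned by linking it to the broader disease categories containing that diagnosis. For hypotheses on a tree, it is therefore common to report only the *outer nodes* [1], the rejected nodes without rejected descendants. In genome-wide association studies, *clumping* keeps the most significant variant, discards its neighbors, and repeats.

Applying such a filter to the output of the Benjamini–Hochberg (BH) procedure [2] can inflate the FDR. Katsevich, Sabatti and Bogomolov [3] solved this problem with Focused BH, which takes the largest threshold $t$ such that $mt$ is at most $q$ times the number of filtered rejections. The filter enters this rule only as a cost. A redundant hypothesis no longer counts as a discovery, but it still counts as a test.

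Consider a complete binary tree with 15 nodes, and let $q=0.1$. Two leaves on opposite sides of the root have p-value zero, a third leaf has p-value $0.025$, and all other p-values are large. Focused BH misses the third leaf, because $15\times0.025/3>0.1$. Yet the five ancestors of the first two leaves cannot be reported at any threshold. Without them the calculation would give $10\times0.025/3<0.1$. *Must we keep correcting for a hypothesis after the data have made it redundant?*

For the family-wise error rate, discarding hypotheses that are already settled is classical [4, 5, 6]. Those arguments may assume that all earlier rejections are correct, since only the first error matters. For the FDR, a false discovery also makes hypotheses redundant, and so lowers the correction by which it is itself judged. Indeed, simply replacing $m$ by the number of non-redundant hypotheses can drive the FDR to one. A different way to credit the filter, resampling the number of filtered rejections, was proposed in [3] and conjectured there to control the FDR. We show that it can fail too.

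We propose *Prorated BH*, which charges each hypothesis for the range of thresholds over which it could still be reported. We prove that it controls the FDR at the nominal level under independence, with no tuning parameter or correction factor. Section 2 sets up the problem, and Section 3 presents the method and its guarantees. Section 4 contains examples and counterexamples, and Section 5 a discussion. The proofs are in Appendix A.

## 2. Problem setup

### 2.1 Multiple testing and filtering

We observe p-values $p_1,\dots,p_m$. The set of nulls is $\mathcal H_0\subseteq[m]$, its size is $m_0$, and the target level is $q\in(0,1)$.

A *list* is a sequence of distinct elements of $[m]$, and we write $wv$ for concatenation. Let $w(t)$ list $\{j:p_j\le t\}$ in increasing order of p-value, with ties broken by index. A *filter* $\mathfrak F$ maps each list to a subset of its elements. These are the filters of [3] that use the p-values only to rank the rejections. The filtered rejection set at threshold $t$ is $\mathcal U(t)=\mathfrak F(w(t))$.

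Our two main examples are the following.

* The **outer nodes filter** on a tree or forest keeps the listed nodes that have no listed strict descendant.
* The **clumping filter** on an undirected graph goes through the list and keeps each element unless a neighbor has been kept. When the graph is a disjoint union of cliques, called *blocks*, it keeps the top hypothesis of each block, as in [3].

A procedure chooses a threshold $t^*$ and reports $\mathcal U(t^*)$. We write
$$R=|\mathcal U(t^*)|,\qquad V=|\mathcal U(t^*)\cap\mathcal H_0|,\qquad \mathrm{FDP}=V/R,\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}],$$
with $0/0=0$.

### 2.2 Redundant hypotheses

A hypothesis is *redundant* given $w$ if the filter removes it, or would remove it were it rejected next. The redundant set is thus
$$\mathcal D(w)=\{j\in w: j\notin\mathfrak F(w)\}\cup\{j\notin w: j\notin\mathfrak F(wj)\}.$$
For outer nodes, $\mathcal D(w)$ consists of the strict ancestors of listed nodes. For clumping, it consists of the neighbors of $\mathfrak F(w)$.

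**Definition.** A filter is **incremental** if, for every list $w$ and every $j\notin w$:

* (F1) $|\mathfrak F(wj)|\ge|\mathfrak F(w)|$;
* (F2) $\mathcal D(wj)\supseteq\mathcal D(w)$;
* (F3) if $j\in\mathcal D(w)$, then $\mathfrak F(wjv)=\mathfrak F(wv)$ for every continuation $v$.

In words, the number of discoveries grows along the list, redundancy is permanent, and a hypothesis that arrives redundant has no influence. Condition (F1) is weaker than the monotonicity of [3]. Conditions (F1) and (F2) parallel the law of aggregate demand and substitutability in matching theory [7].

Let $w^0$ and $w^1$ be the null and non-null sublists of $w$.

**Definition.** A filter is **compatible** with $\mathcal H_0$ if, for every list $w$:

* (C1) $\mathfrak F(w)\cap\mathcal H_0=\mathfrak F(w^0)$;
* (C2) $|\mathfrak F(w)|$ and $|\mathcal D(w)|$ depend on $w$ only through $(w^0,w^1)$.

Condition (C1) says that only nulls decide the fate of nulls. It is essentially the condition that [3] put forward in support of resampling. Condition (C2) is automatic for filters that ignore the order of the list.

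## 3. Prorated BH

### 3.1 Methodology

Let $\mathfrak F$ be incremental. Let $\tau_j$ be the smallest $t$ with $j\in\mathcal D(w(t))$, and set $\tau_j=1$ if there is none. Our estimate of the number of false discoveries is
$$\widehat V(t)=\sum_{j=1}^m\min(t,\tau_j)=\int_0^t\big(m-|\mathcal D(w(s))|\big)\,ds.\tag{1}$$
It is an analogue of the total time on test in life testing [8], with the threshold as time and redundancy as withdrawal from the experiment.

> **Procedure 1: Prorated BH**
>
> **Input:** p-values $p_1,\dots,p_m$, filter $\mathfrak F$, level $q$.
>
> 1. Compute $\tau_1,\dots,\tau_m$.
> 2. Set $t^*=\max\{t\in\{0,p_1,\dots,p_m\}:\widehat V(t)\le q\,|\mathcal U(t)|\}$.
>
> **Result:** $\mathcal U(t^*)$.

For outer nodes, $\tau_j$ is the smallest p-value among the strict descendants of $j$. The procedure then needs one pass up the tree and a sort.

If the filter keeps everything, Prorated BH is BH. In general $\widehat V(t)\le mt$, so its threshold is at least that of Focused BH, and by (F1) so is its number of discoveries. With clumping, every Focused BH discovery is retained. With outer nodes, each is retained or refined to descendants.

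### 3.2 FDR control results

**Theorem 1.** *Let $\mathfrak F$ be incremental and compatible with $\mathcal H_0$. Suppose that, given the non-null p-values, the null p-values are independent and uniform, or more generally have a joint density that is nondecreasing in each coordinate. Then Prorated BH satisfies $\mathrm{FDR}\le q$.*

The non-null p-values may have any joint distribution.

**Corollary 1.** *Under this assumption on the p-values, Prorated BH controls the FDR with*

1. *the outer nodes filter on any tree in which descendants of nulls are null;*
2. *the clumping filter on any graph in which no edge joins a null to a non-null.*

The proof does not require $\mathcal H_0$ to contain every true null. On any tree, we may therefore take $\mathcal H_0$ to be the nodes whose entire subtree is null. The guarantee then treats a discovery as the claim that there is signal at or below the reported node. Likewise, a lead variant may be read as a claim about its block.

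Theorem 1 follows from a stronger inequality.

**Theorem 2.** *Under the assumptions of Theorem 1, with $m_0\ge1$, every $\epsilon>0$ satisfies*
$$\mathbb E\left[\Big(1+\frac{\epsilon}{qR}\Big)^{V}\right]\le\Big(1+\frac{\epsilon}{m_0}\Big)^{m_0},\tag{2}$$
*where the integrand is $1$ if $R=0$. Consequently, for $\gamma>q$ and $r\ge1$,*
$$\mathbb P[\mathrm{FDP}\ge\gamma,\ R\ge r]\le\exp\{-r(\gamma\log(\gamma/q)-\gamma+q)\}.$$

For BH, such statements are accessible by optional stopping [9] or by the moment formulas of [10]. The usual tools do not apply directly here. Prorated BH is not self-consistent with respect to the thresholds $qr/m$ in the sense of [11]. Moreover, $|\mathcal U(t)\cap\mathcal H_0|/\widehat V(t)$ can have arbitrarily large mean at a fixed $t$: take one null block, $t=m^{-1/2}$ and $m\to\infty$.

Instead, we map each vector of null p-values to a larger one, stretching the false discoveries by an amount that depends on $R$. The map expands volume by at least the ratio of the integrand in (2) to the right side. It is also injective, although it is defined by different formulas for different values of $R$. Since its image has probability at most one, (2) follows.

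### 3.3 Improving the power of Prorated BH

The estimate (1) continues to charge a reported hypothesis after its own p-value has been passed. We can remove this charge by moving to a logarithmic scale. Let $h(s)=-\log(1-s)$ and
$$\widehat V^{\rm ad}(t)=\sum_{j=1}^m h\big(\min(t,\tau_j,p_j)\big).\tag{3}$$
*Adaptive Prorated BH* is Procedure 1 with this estimate and with thresholds restricted to $t<1$.

**Theorem 3.** *Let $\mathfrak F$ be incremental and compatible with $\mathcal H_0$. If the null p-values are independent and uniform given the non-null p-values, then Adaptive Prorated BH satisfies $\mathrm{FDR}\le q$.*

Even without a filter, this gives a step-up procedure that adapts to the null proportion with no tuning parameter. It rejects the $k$ smallest p-values for the largest $k$ such that $\sum_j h(\min(p_j,p_{(k)}))\le qk$.

The next two results limit further improvement. First, strong signals exhaust the level, whatever the block sizes.

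**Proposition 1.** *Consider clumping with $N$ blocks of arbitrary sizes. Suppose $N_0$ blocks are entirely null, with independent uniform p-values, and each other block is entirely non-null and contains a zero p-value. If $N\to\infty$ and $N_0/N\to\pi_0\in(0,1)$, the FDP of Adaptive Prorated BH tends to $\min(q,\pi_0)$ in probability.*

Second, consider the hypotheses that are neither rejected nor redundant. Given $w$, their number is
$$\rho(w)=m-|\mathcal D(w)|-|\mathfrak F(w)|.$$
None of them can go uncharged.

**Proposition 2.** *Consider outer nodes on a tree, or clumping with blocks. Let $c$ be a positive function on lists, and run Procedure 1 with the estimate $\int_0^t c(w(s))\,ds$. If this controls the FDR at every level $q$, for all $\mathcal H_0$ and distributions allowed by Theorem 3, then $c(w)\ge\rho(w)$ for every $w$.*

The estimate (1) grows at rate $\rho(w)+|\mathfrak F(w)|$, and (3) grows at rate $\rho(w)/(1-s)$. The first exceeds the necessary rate by the number of current discoveries, and the second by a factor close to one at small thresholds.

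### 3.4 Comparison to other methods

The closest methods are Focused Storey-BH [3] and the Weighted Focused BH of Bogomolov and Nandi [12]. They gain power by estimating null proportions from large p-values, globally or within groups. Prorating uses different information: an ancestor of a strong signal stops being charged even if dilution has made its own p-value look null. Section 4.1 gives a problem where this changes power from zero to one. We do not claim to dominate these methods, which can exploit weak signals that cause no rejections.

Uniform improvements of BH have recently been obtained through e-closure [13, 14]. The anchoring recipe of Ramdas [14] applies in principle to Focused BH, so the bare possibility of an improvement is not our contribution. That recipe requires auxiliary e-values and a closure computation, and does not address the validity of (1).

Without a filter, exhausting the level as in Proposition 1 is the optimality criterion of Finner, Dickhaus and Roters [15]. The step-down procedure of Gavrilov, Benjamini and Sarkar [16] meets it with finite-sample control. Li, Hu and Satten [17] use related step-down tests level by level in a tree, omitting nodes that are already decided. They divide $q$ among the levels and do not target the outer nodes.

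## 4. Examples

The examples below are analytical. Null p-values are independent and uniform unless stated otherwise.

### 4.1 Power on trees

**Scattered signals.** In a large complete binary tree, give each leaf p-value zero independently with probability $\pi$. The fraction of nodes that are redundant at $t=0$ tends to
$$\delta=\sum_{i\ge1}2^{-i-1}\{1-(1-\pi)^{2^i}\}.$$
Hence $\widehat V(t)\le(1-\delta+o_P(1))mt$. For $\pi=0.1$ we get $\delta\approx0.18$. With probability tending to one, Prorated BH at level $q$ then makes at least as many discoveries as Focused BH at level $1.2q$.

**An unbounded gain.** Take a forest consisting of a path with $n$ nodes and $2r$ isolated nodes. The leaf of the path has p-value zero. Its ancestors are non-null but have independent uniform p-values. Among the isolated nodes, $r$ are null and $r$ are signals with p-value $q/2$. Here $\widehat V(t)=(2r+1)t$, so Prorated BH always finds all $r$ isolated signals.

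As $n\to\infty$, the thresholds of BH, Focused BH and Focused Storey-BH tend to zero in probability, so these methods find none of them. The same holds with the tree weights of [12], because the root weights are at least $1/(2r+1)$ while the threshold is at most $q(2r+1)/m$. In particular, accounting for a filter can make a valid procedure more liberal than BH.

### 4.2 Two estimates that fail

**Dropping redundant hypotheses outright.** Suppose we use $(m-|\mathcal D(w(t))|)\,t$ in place of (1). With a single null block, we make a false discovery whenever $\min_jp_j\le q$. The FDR is $1-(1-q)^m$, which tends to one.

**Resampling.** The oracle estimate of [3] is $\mathbb E|\mathcal U(t)\cap\mathcal H_0|$. The resampling estimate, computed without Monte Carlo error, is the expectation of $|\mathcal U(t)|$ under the global null. Let $v(t)$ denote either one, and let $q=0.1$.

Take two null blocks of sizes $n^3$ and $n$, with smallest p-values $M_1$ and $M_2$. Add twelve non-null singleton blocks. Nine have p-value zero, and three have p-value $a_n$, where $1-(1-a_n)^n=0.35$. Let $U_1,U_2$ be the probability integral transforms of $M_1,M_2$.

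With probability tending to one, $M_1<\min(a_n,M_2)$. Up to $o_P(1)$ terms,
$$v(M_1)=U_1,\qquad v(a_n)=1.35,\qquad v(M_2)=1+U_2.$$
If $U_2<0.4$, all 14 blocks are reported and two are false. If $U_2>0.4$, every threshold from $a_n$ onward fails, so ten blocks are reported and one is false. Therefore
$$\mathrm{FDR}\to0.4\cdot\tfrac2{14}+0.6\cdot\tfrac1{10}>0.117.$$
Both estimates thus fail in a setting covered by Theorem 1.

### 4.3 The role of the assumptions

**Compatibility cannot be omitted.** Take blocks of sizes $n^2$ and $n$, each containing exactly one non-null, with p-values $q/n^2$ and $2q/n$ respectively. The smallest null p-values, multiplied by the block sizes, tend to independent standard exponentials $E_1,E_2$. At the two block leaders, $\widehat V$ tends to $\min(E_1,q)$ and to $\min(E_1,q)+\min(E_2,2q)$.

If $E_1<q$ and $E_2>2q$, the FDP is $1$. If $E_1>q$ and $E_2<q$, it is $1/2$. The limiting FDR is at least $(1-e^{-q})(e^{-2q}+e^{-q}/2)$, which exceeds $0.12$ at $q=0.1$.

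**Positive dependence is not enough.** Take $S$ independent groups of null blocks. Group $i$ has $L^i$ blocks of size $n^{S+1-i}$, all carrying the same vector of independent uniform p-values. Copies of independent variables are PRDS [18].

As $n\to\infty$, the groups reach their minima in the order $1,\dots,S$. At the minimum of group $k$, the ratio $\widehat V/|\mathcal U|$ tends to $\sum_{i\le k}L^iE_i/\sum_{i\le k}L^i$, with independent standard exponentials $E_i$. As $L\to\infty$, this ratio tends to $E_k$. The FDR therefore tends to $1-e^{-qS}$, which can be arbitrarily close to one.

## 5. Discussion

A filter reduces both the number of discoveries and the number of opportunities for error. Prorated BH accounts for the second effect using the observed p-values alone, at no cost in FDR level. The gain is substantial when discoveries make a sizable share of the hypotheses redundant, and small in very sparse problems. The price is a stronger set of assumptions. Focused BH with a monotonic filter is valid under PRDS and for any set of nulls, and Section 4.3 shows that neither property carries over.

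Two extensions seem worth pursuing. On a general directed acyclic graph, such as the Gene Ontology, the outer nodes filter satisfies (F2) and (F3) but not (F1), so our theorems do not cover it. They also do not cover node p-values that aggregate shared item-level data. That dependence is much more structured than our counterexample, and may allow some form of prorating.

## References

1. D. Yekutieli. Hierarchical false discovery rate-controlling methodology. *J. Amer. Statist. Assoc.* 103:309–316, 2008.
2. Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57:289–300, 1995.
3. E. Katsevich, C. Sabatti and M. Bogomolov. Filtering the rejection set while preserving false discovery rate control. *J. Amer. Statist. Assoc.* 118:165–176, 2023. arXiv:1809.01792.
4. S. Holm. A simple sequentially rejective multiple test procedure. *Scand. J. Statist.* 6:65–70, 1979.
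5. J. P. Shaffer. Modified sequentially rejective multiple test procedures. *J. Amer. Statist. Assoc.* 81:826–831, 1986.
6. J. J. Goeman and A. Solari. The sequential rejection principle of familywise error control. *Ann. Statist.* 38:3782–3810, 2010.
7. J. W. Hatfield and P. R. Milgrom. Matching with contracts. *Amer. Econ. Rev.* 95:913–935, 2005.
8. B. Epstein and M. Sobel. Life testing. *J. Amer. Statist. Assoc.* 48:486–502, 1953.
9. J. D. Storey, J. E. Taylor and D. Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Stat. Soc. B* 66:187–205, 2004.
10. J. A. Ferreira and A. H. Zwinderman. On the Benjamini–Hochberg method. *Ann. Statist.* 34:1827–1849, 2006.
11. G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. *Electron. J. Stat.* 2:963–992, 2008.
12. M. Bogomolov and S. Nandi. Leveraging the group structure of hypotheses for more powerful multiple testing with FDR control for the filtered rejection set. arXiv:2509.15444, 2025.
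13. J. Goeman. A uniform improvement of the Benjamini–Hochberg procedure via e-closure. arXiv:2606.01854, 2026.
14. A. Ramdas. Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279, 2026.
15. H. Finner, T. Dickhaus and M. Roters. On the false discovery rate and an asymptotically optimal rejection curve. *Ann. Statist.* 37:596–618, 2009.
16. Y. Gavrilov, Y. Benjamini and S. K. Sarkar. An adaptive step-down procedure with proven FDR control under independence. *Ann. Statist.* 37:619–629, 2009.
17. Y. Li, Y.-J. Hu and G. A. Satten. A bottom-up approach to testing hypotheses that have a branching tree dependence structure, with false discovery rate control. arXiv:1903.06850, 2019.
18. Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29:1165–1188, 2001.

## A. Proofs of main results

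### A.1 FDR control lemma

All three theorems rest on one deterministic statement.

**Lemma 1.** *Let $\mathfrak F$ be incremental and compatible with $\mathcal H_0\ne\varnothing$. Fix $\epsilon>0$ and the non-null p-values, and regard $R$ and $V$ as functions of $u=(p_j)_{j\in\mathcal H_0}$. There are an open set $\Omega\subseteq(0,1)^{m_0}$ of full measure and a smooth injection $\Theta:\Omega\to(0,1)^{m_0}$ such that $\Theta(u)\ge u$ coordinatewise and*
$$\det\Theta'(u)\ge\Big(1+\frac\epsilon{qR}\Big)^V\Big(1+\frac\epsilon{m_0}\Big)^{-m_0}.\tag{4}$$

**Proof.**

**Step 1: Reduction to the effective nulls.** Condition (C1) gives
$$\mathcal D(w)\cap\mathcal H_0=\mathcal D(w^0)\cap\mathcal H_0.$$
Conditions (F2) and (F3) give $\mathcal D(wjv)=\mathcal D(wv)$ whenever $j\in\mathcal D(w)$ and $j\notin w$.

Let $u$ have distinct coordinates. Call a null *effective* if it is not redundant given the list of nulls with smaller p-values. The other nulls can be deleted from any $w(s)$, last one first, without changing $\mathfrak F$ or $\mathcal D$. If no null is effective, then $\mathcal H_0\subseteq\mathcal D(\varnothing)$, so $V=0$ for all $u$ and the identity map proves the lemma. We exclude this case.

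Let $J=(j_1,\dots,j_K)$ list the effective nulls, with p-values $T_1<\dots<T_K$. Put $T_0=0$ and $J_k=(j_1,\dots,j_k)$. For a null $j$, we have $\tau_j=T_k$ for the least $k$ with $j\in\mathcal D(J_k)$, and $\tau_j=1$ if there is no such $k$.

For each list $J$ that occurs, define the open set
$$O_J=\{u\in(0,1)^{m_0}:\ T_1<\dots<T_K,\ \ u_j>\tau_j\text{ for all nulls }j\notin J\},$$
where $T_i=u_{j_i}$ and $\tau_j$ is given by the preceding rule. Induction along the sorted coordinates shows that a vector with distinct coordinates has effective list $J$ exactly when it lies in $O_J$. The sets $O_J$ are therefore disjoint and cover the cube up to a null set. Our map will send each into itself, so fix $J$ from now on.

Let $k_T(s)=|\{i\ge1:T_i\le s\}|$, and let $\ell(s)$ count the non-null p-values at most $s$. For a list interleaving $J_k$ with the first $\ell$ non-nulls, define:

* $f(k,\ell)$, the number of filtered rejections;
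* $n_k$, the number of non-redundant nulls;
* $b(k,\ell)$, the number of non-redundant non-nulls.

By (C1) and (C2), these do not depend on the interleaving. Appending the next null or non-null shows, by (F1) and (F2), that $f$ is nondecreasing and that $n$ and $b$ are nonincreasing in their arguments. Also $n_k\ge1$, because $j_K\in\mathfrak F(J_K)$.

We have $|\mathcal U(s)|=f(k_T(s),\ell(s))$, and $\widehat V(s)$ equals
$$\Lambda_T(s):=\int_0^s\big[n_{k_T(\xi)}+b(k_T(\xi),\ell(\xi))\big]d\xi=\sum_{j\in\mathcal H_0}\min(s,\tau_j)+\int_0^s b(k_T(\xi),\ell(\xi))\,d\xi.\tag{5}$$
This function is continuous and strictly increasing. We will use two properties:
$$k_T\ge k_{\tilde T}\text{ on }[0,s]\quad\Longrightarrow\quad\Lambda_T(s)\le\Lambda_{\tilde T}(s),\tag{6}$$
$$\Lambda_T(s)\le qf(k_T(s),\ell(s))\quad\Longrightarrow\quad R\ge f(k_T(s),\ell(s)).\tag{7}$$
The first is immediate from (5). For the second, round $s$ down to an element of $\{0,p_1,\dots,p_m\}$ and use (F1).

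Put $y=qR$. For the rest of the proof, $t$ denotes the solution of $\Lambda_T(t)=y$, and $k=k_T(t)$. The solution exists and satisfies $t<1$, because (F2) gives $\Lambda_T(1)\ge\max(1,|\mathcal U(1)|)>y$.

We have $t\ge t^*$. Any p-value in $(t^*,t]$ would satisfy the inequality in Procedure 1, so there is none. Hence $\mathcal U(t)=\mathcal U(t^*)$ and $V=|\mathfrak F(J_k)|$.

**Step 2: The map.** For nulls with $\tau_j\le t$, set $z_j=\tau_j/y$, with $0/0=0$. Give the other $n_k$ nulls a common value $z_j=z$, chosen so that $\sum_{j\in\mathcal H_0}z_j=1$. Since $y\ge\sum_{j\in\mathcal H_0}\min(t,\tau_j)$, we have $yz\ge t$ and $z>0$.

Let $\alpha=1$ if $y=0$, and otherwise let
$$\alpha=\frac{y+\epsilon}{y+\epsilon t}=1+\frac{\epsilon(1-t)}{y+\epsilon t}.$$
For $y>0$, this expression is nonincreasing in both $y$ and $t$. Define
$$\theta(s)=\begin{cases}\alpha s,&0\le s\le t,\\[2pt]\dfrac{s+\epsilon z}{1+\epsilon z},&t<s\le1.\end{cases}$$
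The inequality $yz\ge t$ gives $\theta(t+)\ge\theta(t)$. Thus $\theta$ is strictly increasing, fixes $0$ and $1$, and satisfies $\theta(s)\ge s$. Direct calculation gives
$$\theta(s)-s=\begin{cases}\epsilon\,(s/y)\,(1-\theta(t)),&s\le t,\\ \epsilon z\,(1-\theta(s)),&s>t.\end{cases}\tag{8}$$

For effective $j$, set $\Theta(u)_j=\theta(u_j)$. For any other null $j$, let $\Theta(u)_j$ be the image of $u_j$ under the increasing affine map from $(\tau_j,1)$ onto $(\theta(\tau_j),1)$. Then $\Theta(u)\in O_J$ and $\Theta(u)\ge u$.

**Step 3: The Jacobian.** Cut $O_J$ along the hyperplanes where a null p-value equals another p-value. On each resulting piece, every $\widehat V(p_i)$ is affine in $u$. Whenever it is nonconstant, cut again along $\widehat V(p_i)=qr$ for $r=0,\dots,m$. Let $\Omega$ be the union of all the resulting open cells, over all $J$.

On each cell, $R$ and $k$ are constant, and $t$ is an affine function of $T_1,\dots,T_k$. By (6), $t$ is nonincreasing in each of these variables. So $\alpha$ and $z$ are smooth functions of $T_1,\dots,T_k$, with $\partial\alpha/\partial T_i\ge0$.

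Order the coordinates as $(T_1,\dots,T_k)$, then $(T_{k+1},\dots,T_K)$, then the remaining nulls. The matrix $\Theta'$ is block triangular, and its last two diagonal blocks are diagonal. The first is a rank-one update of $\alpha I$, with determinant
$$\alpha^{k-1}\Big(\alpha+\sum_{i\le k}T_i\frac{\partial\alpha}{\partial T_i}\Big)\ge\alpha^k.$$
Thus $\det\Theta'$ is at least a product with one factor per null. We bound these factors in turn.

* Each of the $V$ reported nulls has $z_j=z\ge t/y$. Its factor is $\alpha\ge(1+\epsilon/y)/(1+\epsilon z_j)$.
* Each other member of $J_k$ has factor $\alpha\ge1\ge1/(1+\epsilon z_j)$.
* Each $j_i$ with $i>k$ is non-redundant at $t$. Its factor is $1/(1+\epsilon z)=1/(1+\epsilon z_{j_i})$.
* Each null outside $J$ has factor $(1-\theta(\tau_j))/(1-\tau_j)$. By (8), $\theta(\tau_j)-\tau_j\le\epsilon z_j(1-\theta(\tau_j))$, so this factor is at least $1/(1+\epsilon z_j)$.

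Since the $z_j$ sum to one, the arithmetic–geometric mean inequality gives $\prod_j(1+\epsilon z_j)\le(1+\epsilon/m_0)^{m_0}$. This proves (4).

**Step 4: Two inequalities.** Let $x=(\theta(T_1),\dots,\theta(T_K))$, so that $k_x(\theta(s))=k_T(s)$ for all $s$. We claim that
$$\Lambda_x(\theta(t))\le y+\epsilon(1-\theta(t)),\tag{9}$$
$$\Lambda_x(\theta(\sigma))\ge\Lambda_T(\sigma)+\epsilon(1-\theta(\sigma))\qquad\text{for }t<\sigma\le1.\tag{10}$$

Inequality (9) is trivial if $y=0$. Otherwise, rescale the first integral in (5) by $\alpha$ and use $\ell(\alpha\xi)\ge\ell(\xi)$. This gives $\Lambda_x(\alpha t)\le\alpha\Lambda_T(t)=\alpha y$. By (8), $\alpha y=y+\epsilon(1-\theta(t))$.

For (10), use the second expression in (5). Passing from $(T,\sigma)$ to $(x,\theta(\sigma))$ does not decrease the integral, since $k_x\le k_T$ and $\theta(\sigma)\ge\sigma$. The term of a null $j$ changes from $s_j=\min(\sigma,\tau_j)$ to $\theta(s_j)$. In both cases of (8), the increase is at least $\epsilon z_j(1-\theta(\sigma))$. Summing over $j$ proves (10).

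**Step 5: Injectivity.** Suppose $\Theta(u)=\Theta(\tilde u)$. The two vectors have the same $J$ and the same $x$. Mark quantities belonging to $\tilde u$ with tildes, and assume $y\le\tilde y$. We first observe that
$$t\ge\tilde t\ \text{ and }\ \alpha\le\tilde\alpha\quad\Longrightarrow\quad y=\tilde y\ \text{ and }\ t=\tilde t.\tag{11}$$
Indeed, the hypothesis gives $\theta\le\tilde\theta$ on $[0,\tilde t]$, and hence $k_T\le k_{\tilde T}$ there. By (6),
$$y=\Lambda_T(t)\ge\Lambda_T(\tilde t)\ge\Lambda_{\tilde T}(\tilde t)=\tilde y\ge y.$$
Equality holds throughout, and $\Lambda_T$ is strictly increasing, which proves (11).

Suppose now that $y<\tilde y$. We will find $\sigma$ such that
$$\sigma\ge\tilde t,\qquad k_T(\sigma)\ge k_{\tilde T}(\tilde t),\qquad\Lambda_T(\sigma)\le\tilde y.\tag{12}$$
The first two inequalities give $f(k_T(\sigma),\ell(\sigma))\ge\tilde R$. The third and (7) then give $R\ge\tilde R$, contradicting $y<\tilde y$.

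If $\theta\ge\tilde\theta$ on $[0,\tilde t]$, then $k_T\ge k_{\tilde T}$ there. By (6), $\sigma=\tilde t$ satisfies (12).

Otherwise, $\theta(s)<\tilde\alpha s$ for some $s\in(0,\tilde t]$. If $s\le t$, then $y>0$ and $\alpha<\tilde\alpha$. The monotonicity of $\alpha$ in $(y,t)$ forces $t>\tilde t$, and (11) gives a contradiction. Hence $s>t$.

On $(t,1]$, the ratio $\theta(\xi)/\xi$ is decreasing, so $\theta(\tilde t)<\tilde\theta(\tilde t)$. On the same interval $\theta$ is continuous, with $\theta(1)=1$. There is therefore a $\sigma>\tilde t$ with $\theta(\sigma)=\tilde\theta(\tilde t)$, and so $k_T(\sigma)=k_{\tilde T}(\tilde t)$. Applying (10) to $u$ and (9) to $\tilde u$ gives
$$\Lambda_T(\sigma)\le\Lambda_x(\tilde\theta(\tilde t))-\epsilon(1-\tilde\theta(\tilde t))\le\tilde y.$$
This establishes (12).

We conclude that $y=\tilde y$. By symmetry, assume $t\ge\tilde t$. Then $\alpha\le\tilde\alpha$, so (11) gives $t=\tilde t$ and hence $\alpha=\tilde\alpha$. It follows that $k=k_x(\alpha t)=\tilde k$, and that $T_i=x_i/\alpha=\tilde T_i$ for $i\le k$. Therefore $z=\tilde z$, so $\theta=\tilde\theta$ and $T=\tilde T$. The affine maps applied to the remaining coordinates now coincide, so $u=\tilde u$. ∎

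### A.2 Proofs that Prorated BH controls the FDR

**Proof of Theorem 2.** Condition on the non-null p-values, and let $\varphi$ be the density of $u$. Since $\Theta$ is injective and $\varphi(\Theta(u))\ge\varphi(u)$, a change of variables gives
$$1\ge\int_{\Theta(\Omega)}\varphi=\int_\Omega\varphi(\Theta(u))\det\Theta'(u)\,du\ge\int_\Omega\varphi(u)\det\Theta'(u)\,du.$$
Together with (4), this proves (2).

The quantity $(1+\epsilon/(qR))^R$ increases with $R$. On the event $\{\mathrm{FDP}\ge\gamma,\ R\ge r\}$, the integrand in (2) is therefore at least $(1+\epsilon/(qr))^{\gamma r}$. Bound the right side of (2) by $e^\epsilon$, apply Markov's inequality, and take $\epsilon=r(\gamma-q)$. ∎

**Proof of Theorem 1.** We may assume $m_0\ge1$. Bernoulli's inequality and (2) give $1+\epsilon\,\mathrm{FDR}/q\le e^\epsilon$. Subtract one, divide by $\epsilon$, and let $\epsilon\downarrow0$. ∎

**Proof of Corollary 1.** For outer nodes, $\mathcal D(w)$ is the set of strict ancestors of listed nodes. This gives (F2). Adding such an ancestor never changes the outer nodes, which gives (F3). Any other added node becomes an outer node and displaces at most one, because its ancestors form a chain. This gives (F1), as in [3]. Whether a listed null is kept depends only on its descendants, which are null, so (C1) holds. The filter ignores order, so (C2) holds.

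For clumping, kept elements stay kept, and discarded elements affect nothing. This gives (F1)–(F3). If no edge joins a null to a non-null, then $\mathfrak F(w)=\mathfrak F(w^0)\sqcup\mathfrak F(w^1)$ and $\mathcal D(w)=\mathcal D(w^0)\sqcup\mathcal D(w^1)$. This gives (C1) and (C2). ∎

**Proof of Theorem 3.** We obtain the adaptive procedure as a limit of Procedure 1. Let $\psi_n(s)=1-(1-s)^{1/n}$. Replace each hypothesis $j$ by $n$ consecutively indexed copies. Give a randomly chosen copy the p-value $\psi_n(p_j)$, and give the others independent uniform values on $[\psi_n(p_j),1]$. For null $j$, $\psi_n(p_j)$ has the law of the minimum of $n$ uniforms. The null copies are therefore independent and uniform given the non-null copies.

For a list $w$ of copies, let $\bar w$ list the original hypotheses in order of first appearance. Let $\mathfrak F_n(w)$ consist of the first listed copies of the members of $\mathfrak F(\bar w)$. Its redundant set consists of all copies of members of $\mathcal D(\bar w)$, together with the $n-1$ other copies of each member of $\mathfrak F(\bar w)$.

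Conditions (F1), (F2), (C1) and (C2) for $\mathfrak F_n$ follow from this description. For (F3), a redundant unlisted copy either repeats a listed hypothesis, and is ignored, or belongs to an unlisted $j\in\mathcal D(\bar w)$. In the latter case, $j$ can be deleted from any later position by (F2) and (F3) for $\mathfrak F$. Theorem 1 thus applies to the copies, and we run Procedure 1 on them at level $q_n=q+n^{-1/2}$.

For fixed $p$ and $t<1$, the estimate at threshold $\psi_n(t)$ is
$$\sum_j\Big[\psi_n(\min(t,\tau_j))+(n-1)\psi_n(\min(t,\tau_j,p_j))\Big]=\widehat V^{\rm ad}(t)+O(1/n).$$
Only the thresholds $\psi_n(t)$ with $t\in\{0,p_1,\dots,p_m\}$ matter, since any other can be rounded down without changing the output. The threshold $1$ cannot yield a nonempty output, since $\widehat V(1)\ge|\mathcal U(1)|$.

For each remaining $t$ with $\mathcal U(t)\ne\varnothing$ and all large $n$, the displayed estimate is at most $q_n|\mathcal U(t)|$ exactly when $\widehat V^{\rm ad}(t)\le q|\mathcal U(t)|$. By (F1), thresholds with empty output precede all others. The two procedures thus eventually report the same hypotheses. Bounded convergence gives $\mathrm{FDR}\le\lim q_n=q$. ∎

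### A.3 Proofs of the sharpness results

**Proof of Proposition 1.** The non-null blocks contribute nothing to (3). A null block $B$ contributes $|B|\min(h(t),X_B)$, where the variables $X_B=h(\min_{j\in B}p_j)$ are independent exponentials with rates $|B|$.

By memorylessness, the values of $\widehat V^{\rm ad}$ at the successive null block minima are the partial sums $\Gamma_1,\Gamma_2,\dots$ of independent standard exponentials. With $\Gamma_0=0$,
$$V=\max\{k\le N_0:\Gamma_k\le q(N-N_0+k)\}.$$
Since $\max_{k\le N_0}|\Gamma_k-k|/N\to0$ in probability,
$$V/N\to\min\{\pi_0,\ q(1-\pi_0)/(1-q)\}.$$
Substituting into $\mathrm{FDP}=V/(N-N_0+V)$ gives the result. ∎

**Proof of Proposition 2.** Fix $w$, and let $\mathcal H_0$ be the complement of $\mathcal D(w)\cup\mathfrak F(w)$, so that $m_0=\rho(w)$. This set is closed under descendants in the tree case and is a union of blocks in the clumping case. The filter is therefore compatible with it.

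Give the members of $w$ p-values in $(0,q^2)$, in the order of $w$. Give the other non-nulls p-value one, and let the nulls be independent and uniform. With $C=m/\min c$, we always have $t^*\le Cq$. Take $q$ small enough that $Cq<1$.

For a null $j$, put $r_j=|\mathfrak F(wj)|$, and note that $j\in\mathfrak F(wj)$. Consider the event that
$$q^2<p_j\le\frac{qr_j-q^2\max c}{c(w)}$$
and all other null p-values exceed $Cq$. On this event, $t^*=p_j$ and $\mathrm{FDP}=1/r_j$. These events are disjoint, with probabilities $qr_j/c(w)-O(q^2)$. Hence
$$\mathrm{FDR}\ge q\,\frac{\rho(w)}{c(w)}-O(q^2).$$
Control at every level, as $q\downarrow0$, forces $c(w)\ge\rho(w)$. ∎
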